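# Decision Markets With Small Stakes: Bounds for Pairwise Interacting Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kash, Ruberry and Shnayder showed that a strictly proper decision market must randomize over all of its actions, with payments that grow as the randomization shrinks. We determine how far payments can be reduced when the decision consists of $k$ yes-or-no proposals and one binary outcome is observed. Experts are risk neutral, and they believe that proposals act additively apart from pairwise interactions on a known graph. Each must expect to earn at least the value it adds to the decision. If randomizing may cost the decision maker $\varepsilon$, the least stake an expert must put at risk is $\Omega(\lambda/\varepsilon+\sqrt{r/\varepsilon})$ and $O(\lambda/\varepsilon+\sqrt{\delta r/\varepsilon})$. Here $r$ counts the graph's vertices and edges, $\lambda-1$ is its largest eigenvalue, and $\delta-1$ is its degeneracy. The bounds match for every graph when $\varepsilon\le\lambda/r$, and for every $\varepsilon$ when degeneracy is bounded. If the market must also be strictly proper for arbitrary beliefs, the least stake is $\Theta(\sqrt r/\varepsilon)$, while the standard construction, which scores each action separately, needs $\Omega(r/\varepsilon)$.

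## 1 Introduction

A decision maker who asks a market what to do can check its advice only for the action she takes. Chen, Kash, Ruberry and Shnayder [4] showed how to keep experts honest despite this. She gives every action positive probability and divides each score by the probability of the action drawn. They also proved that, for unrestricted beliefs, no action can be left out.

Suppose a manager must decide which of 100 features to include in a product, and will learn only whether the launch succeeds. She has $2^{100}$ actions. To score arbitrary predictions about all of them, she must multiply some scores by at least $2^{100}$. She could scale all payments down, but then even valuable advice might earn almost nothing.

Her experts' beliefs are likely to be simpler than this. They may think that each feature helps or hurts by some amount, and that certain pairs work well or badly together. She can then follow the market on most features and toss a coin for a few. If effects are additive and she sacrifices one percentage point of success probability, she can pay experts a dollar in expectation per unit of success probability they add, with no prediction risking more than 133 dollars.

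We study the best possible tradeoff between these quantities. A market's *regret* $\varepsilon$ is the success probability lost by randomizing. Its *stake* is the most a prediction can lose, which also bounds the decision maker's total loss. We fix the scale of payments by requiring that an expert expect to earn at least the improvement it makes to the decision.

Our main result concerns beliefs whose interactions lie on a known graph with $r$ vertices and edges in total, largest eigenvalue $\lambda-1$, and degeneracy $\delta-1$. For all $\varepsilon\in(0,1]$, the least stake $L$ of a strictly proper market satisfies

$$c\left(\frac{\lambda}{\varepsilon}+\sqrt{\frac r\varepsilon}\right)\le L\le C\left(\frac{\lambda}{\varepsilon}+\sqrt{\frac{\delta r}\varepsilon}\right), \tag{1}$$

where $c,C>0$ are absolute constants. The price of a nearly deterministic decision is therefore set by an eigenvalue, which need not grow with the number of proposals. For additive beliefs and $\varepsilon\ge 1/k$, the stake grows only as $\varepsilon^{-1/2}$, in contrast to the inverse relationship in [4]. We also show that the factor $\delta$ cannot be removed, and that no linear family of beliefs is cheaper, beyond a constant factor, than the additive family of the same dimension.

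Part of the improvement survives when honesty is required for arbitrary beliefs, as the table shows.

| Strictly proper for | Reward guaranteed for | Scoring | Least stake |
|---|---|---|---|
| all beliefs | all beliefs | any | $\Theta(2^k/\varepsilon)$ |
| all beliefs | graph beliefs | each action separately, as in [4] | $\Omega(r/\varepsilon)$ |
| all beliefs | graph beliefs | any | $\Theta(\sqrt r/\varepsilon)$ |
| graph beliefs | graph beliefs | any | as in (1) |

Sections 2 and 3 give the background and our model. Section 4 characterizes the least stake and establishes (1). Section 5 treats degeneracy, arbitrary beliefs, and the number of actions risked. Section 6 concludes, and the two longest proofs are in the appendices.

### 1.1 Related work

Hanson [10] proposed decision markets, and Othman and Sandholm [18] showed that choosing the best-looking action invites manipulation. Chen and Kash [3] studied randomized decisions with one expert. The market model, the full support theorem, and the inverse probability construction are due to Chen et al. [4,5].

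The closest later work is by Wang and Pfeiffer [22]. They implement that construction with securities and show that zero-mean side lotteries move worst-case loss between the experts and the decision maker. For this reason we bound both sides. Our lower bounds use only the difference between the payments on success and on failure, which such lotteries do not change.

Other work avoids randomization by using a single recommender [5,17], simultaneous reports under a common prior [24], an observable proxy [23], or competing experts who share the true beliefs [11]. We keep the sequential market and let experts disagree. Li et al. [15] optimize bounded scoring rules, and Rana et al. [20] exploit pairwise structure in prediction markets. In both settings the outcome is observed whatever is decided. We know of no earlier bounds on the optimal stake of a decision market with structured beliefs.

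Several of our tools are borrowed. Scoring a prediction by the value of the decision it induces is standard [6,17]. The duality behind Theorem 1 is a finite form of Pietsch domination [19]. The majority payment in Theorem 2 resembles a sampler of Duchi et al. [8], and exploring near the preferred action is familiar from linear bandits [1]. Kandiros et al. [12] use a Perron eigenvector to design network experiments whose variance is controlled by a largest eigenvalue. They observe an outcome for every unit and estimate one causal effect, whereas we observe one bit and must score every prediction with bounded payments. Lemma 2 is a relative of known bounds on fractional block sensitivity [2].

## 2 Decision Markets: Background and Notation

We use the model of [4] with two outcomes. Let $\mathcal A$ be a finite set of actions. The outcome $o$ is $1$ (success) or $0$ (failure). A prediction or belief is a vector $P\in[0,1]^{\mathcal A}$ of success probabilities.

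The market opens at $P^0$, and risk-neutral experts submit predictions $P^1,\dots,P^T$ in turn. A *decision rule* $D$ maps $P^T$ to a lottery $d$ over actions. An action $a$ is drawn from $d$ and its outcome $o$ is observed. Prediction $t$ is then paid

$$S_{a,o}(d,P^t)-S_{a,o}(d,P^{t-1}),$$

where $S$ is a real-valued *decision scoring rule*. Under belief $Q$, the expected score of $P$ is

$$U(d,P,Q)=\sum_a d_a\big(Q_aS_{a,1}(d,P)+(1-Q_a)S_{a,0}(d,P)\big).$$

**Definition 1** ([4])**.** *A market is proper if $U(d,Q,Q)\ge U(d',P,Q)$ for all $P,Q$ and all $d,d'$ in the range of $D$. It is strictly proper if equality requires $P=Q$.*

In every market we construct, $U(d,P,Q)$ does not depend on $d$. An expert's expected payment is then unaffected by later predictions or by its own influence on the decision.

The slope of $U(d,P,Q)$ in $Q$ is the *position* $x(d,P)$, with coordinates

$$x_a(d,P)=d_a\big(S_{a,1}(d,P)-S_{a,0}(d,P)\big).$$

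For $f\in\mathbb R^{\mathcal A}$ we write $\mathbb E_d f=\sum_a d_af_a$ and $\operatorname{osc}f=\max f-\min f$.

## 3 Structured Belief Model

A *belief space* is a linear subspace $V\subseteq\mathbb R^{\mathcal A}$ that contains the constants and has dimension $r+1\ge2$. Except in Section 5.2, beliefs and predictions range over $\mathcal P=V\cap[0,1]^{\mathcal A}$. The choice $V=\mathbb R^{\mathcal A}$ recovers [4].

Our main example has actions $z\in\{-1,1\}^k$, with one coordinate per proposal. For a simple graph $H$ on the proposals with edge set $E$, the space $V_H$ consists of the functions

$$f(z)=w_0+\sum_i w_iz_i+\sum_{ij\in E}w_{ij}z_iz_j. \tag{2}$$

Here $r=k+|E|$. Let $\lambda$ be one plus the largest adjacency eigenvalue of $H$. Let $\delta$ be one plus its degeneracy, the largest minimum degree of a subgraph. Passing to a subgraph cannot increase the largest eigenvalue, so $\delta\le\lambda$ and every degree is at most $\lambda^2$.

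Let $a(P)$ be the *favorite* action under $P$, meaning a maximizer of $P_a$ with ties broken in a fixed way. A market's *regret* and *stake* are, respectively,

$$\sup_P\big(P_{a(P)}-\mathbb E_{D(P)}P\big)\qquad\text{and}\qquad \sup\big|S_{a,o}(d,P)-S_{a,o}(d,P')\big|.$$

The second supremum is over all $P,P',o$, all $d$ in the range of $D$, and all $a$ in the support of $d$. Payments telescope, so the decision maker's total loss is at most the stake however many experts participate.

Scaling $S$ down preserves strict properness, so a bound on the stake needs a normalization.

**Definition 2.** *A market pays for value on $V$ if, for all $P,Q\in\mathcal P$ and all $d$ in the range of $D$,*

$$U(d,Q,Q)-U(d,P,Q)\ge Q_{a(Q)}-Q_{a(P)}. \tag{3}$$

*It pays for large improvements if (3) holds whenever its right side is at least $1/4$.*

The left side is an expert's expected profit from correcting $P$ to its belief $Q$. The right side is the resulting improvement in the favorite action. Guaranteeing a fixed fraction of this improvement simply scales the stake by that fraction.

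For $\varepsilon\in(0,1]$, let $L_V(\varepsilon)$ be the infimum of the stakes of strictly proper markets that pay for value and have regret at most $\varepsilon$. We write $L_H$ when $V=V_H$. All our lower bounds also hold for proper markets that only pay for large improvements.

## 4 The Cost of Good Incentives

We first reduce market design to a question about lotteries. We then give a simple market for additive beliefs, prove the lower bounds, and construct a market for any graph.

### 4.1 Revealing Lotteries

With structured beliefs, the following condition takes the place of full support.

**Definition 3.** *A lottery $d$ is $K$-revealing if $\operatorname{osc}f\le K\,\mathbb E_d|f|$ for every $f\in V$.*

Let $K_V(\varepsilon)$ be the infimum of the $K$ for which every $P\in\mathcal P$ has a $K$-revealing lottery $d$ with $P_{a(P)}-\mathbb E_dP\le\varepsilon$.

**Lemma 1.** *Suppose a market pays for large improvements on $V$, and let $d$ be in the range of $D$.*

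*(a) Let $f\in V$ satisfy $\operatorname{osc}f=1$ and $\min f\le0\le\max f$. For $p\in[1/4,3/4]$ and $P^\pm=p\pm f/4$,*

$$\big(x(d,P^+)-x(d,P^-)\big)\cdot f\ge1.$$

*(b) Suppose $|x_a(d,Q)-x_a(d,P)|\le m_a$ for all $a$ and all $P,Q\in V\cap[1/4,3/4]^{\mathcal A}$. Then $\operatorname{osc}f\le\sum_am_a|f_a|$ for every $f\in V$.*

*Proof.* In (a), $|f|\le1$, so $P^\pm\in\mathcal P$. The favorite under either prediction is a worst action under the other. Each correction therefore improves the decision by $1/4$. Adding the two instances of (3) gives

$$\big(x(d,P^+)-x(d,P^-)\big)\cdot(P^+-P^-)\ge1/2,$$

which is (a).

For (b), constant $f$ is trivial, so rescale to $\operatorname{osc}f=1$. If $f$ has constant sign, shift it toward zero until it first takes the value zero. This only decreases each $|f_a|$. Now apply (a) with $p=1/2$. □

**Theorem 1.** *In a market with stake $L$ that pays for large improvements, every lottery in the range of $D$ is $2L$-revealing. Moreover, for every belief space,*

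$$K_V(\varepsilon)/2\le L_V(\varepsilon)\le K_V(\varepsilon).$$

*Proof.* Lemma 1(b) applies with $m_a=2Ld_a$. This proves the first claim and the lower bound.

For the upper bound, fix $K>K_V(\varepsilon)$. Let $D(P)$ be a $K$-revealing lottery with regret at most $\varepsilon$ at $P$. For each such lottery $d$ and each $f\in V$,

$$\max|f|\le\operatorname{osc}f+\mathbb E_d|f|\le(K+1)\,\mathbb E_d|f|. \tag{4}$$

Fix an action $a_0$, and write $\langle f,g\rangle=|\mathcal A|^{-1}\sum_af_ag_a$. By Definition 3 and (4), the functionals $f\mapsto f_b-f_{a_0}$ and $f\mapsto\langle P,f\rangle$ have norms at most $K$ and $K+1$ on $V\subseteq L^1(d)$. The Hahn–Banach theorem gives functions $\phi^{d,b}$ and $\psi^{d,P}$, bounded in absolute value by $K$ and $K+1$, such that

$$\mathbb E_d[\phi^{d,b}f]=f_b-f_{a_0},\qquad \mathbb E_d[\psi^{d,P}f]=\langle P,f\rangle\qquad(f\in V).$$

For $\eta>0$, define

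$$S_{a,o}(d,P)=\phi^{d,a(P)}_a\,(o-\tfrac12)+\eta\big(2\psi^{d,P}_a\,o-\langle P,P\rangle\big). \tag{5}$$

Then

$$U(d,P,Q)=Q_{a(P)}-Q_{a_0}+\eta\big(\langle Q,Q\rangle-\langle P-Q,P-Q\rangle\big).$$

This is independent of $d$, is uniquely maximized at $P=Q$, and satisfies (3). The stake is at most $K+\eta(4K+5)$. Let $\eta\to0$ and $K\to K_V(\varepsilon)$. □

For unrestricted beliefs on $n$ actions, $d$ is $K$-revealing exactly when every $d_a\ge1/K$. Hence $K_V(\varepsilon)=\max\{n,(n-1)/\varepsilon\}$, which gives the first row of the table.

### 4.2 A Simple Construction For Additive Beliefs

Without interactions, the decision maker can override each proposal independently with a coin toss. A prediction then bets on success if most of the coins agree with its favorite, and on failure if most disagree.

**Theorem 2.** *If $H$ has no edges and $\varepsilon\le1/2$, then $L_H(\varepsilon)\le\sqrt{1+6k\varepsilon}/(2\varepsilon)$.*

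*Proof.* Draw independent $\omega_i$, equal to $1$ and to $-1$ with probability $\varepsilon$ each, and to $0$ otherwise. Let $b$ be the final prediction's favorite. Choose $z_i=\omega_i$ if $\omega_i\ne0$, and $z_i=b_i$ otherwise. A prediction has $\sum_{i\ge1}|w_i|\le1/2$, so the regret is $2\varepsilon\sum_{i\ge1}|w_i|\le\varepsilon$.

Let $X=\sum_i\omega_i$ and $\kappa=k/\mathbb E|X|$. Give a prediction with favorite $b'$ the score

$$\kappa\,\operatorname{sign}(b'\cdot\omega)\,(o-\tfrac12),$$

where $\operatorname{sign}0=0$. Taking the conditional expectation of the sign given $z$ makes this a decision scoring rule with the same expected scores. Its stake is at most $\kappa$.

By symmetry, the sign has mean zero, and so does its product with the indicator of $\omega_i=0$. The variables $b'_i\omega_i$ are exchangeable, so $\mathbb E[\operatorname{sign}(b'\cdot\omega)z_i]=b'_i/\kappa$. Under a belief $Q$ with coefficients $w$, the expected score is therefore $Q_{b'}-w_0$, whatever $b$ is. The market is proper and pays for value. Its lotteries are revealing by Theorem 1, so adding the second term of (5) makes it strictly proper at arbitrarily small cost.

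Finally, Hölder's inequality gives, for any nonzero bounded random variable $X$,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}. \tag{6}$$

Here $\mathbb EX^2=v=2k\varepsilon$ and $\mathbb EX^4\le v+3v^2$. Thus $\kappa\le k\sqrt{1+3v}/v$, as claimed. □

Taking $k=100$ and $\varepsilon=0.01$ gives the figure in the introduction.

### 4.3 Dimension And Interaction Force Large Stakes

The first lower bound applies to every belief space. Theorem 2 attains it up to a constant, and unrestricted beliefs attain the accompanying upper bound up to a constant.

**Theorem 3.** *For every belief space of dimension $r+1$,*

$$\max\left\{\frac1{2\varepsilon},\ \frac14\sqrt{\frac r\varepsilon}\right\}\le L_V(\varepsilon)\le\frac{2r}\varepsilon .$$

*Proof.* Consider a market with stake $L$ and regret at most $\varepsilon$ that pays for large improvements. Choose $P$ with minimum $0$ and maximum $1$. Applying Theorem 1 to $D(P)$ and $f=1-P$ gives $1\le2L\varepsilon$.

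The Kiefer–Wolfowitz theorem [13] provides a lottery $\nu$ for which $\mathbb E_\nu[fg]$ is an inner product on $V$, and every orthonormal basis $e_0,\dots,e_r$ satisfies $\sum_je_j(a)^2\le r+1$ for all $a$. Take $e_0=1$ and $v_a=(e_1(a),\dots,e_r(a))$. Then

$$\mathbb E_\nu v=0,\qquad\mathbb E_\nu vv^{\top}=I,\qquad\|v_a\|^2\le r.$$

Since $\mathbb E_\nu\|v\|^2=r$, the last inequality is an equality on the support of $\nu$.

Fix $a_0$ in that support, and let $P_a=\frac12+\frac{v_a\cdot v_{a_0}}{2r}$. This is a prediction with $P_{a_0}=1$, and $\|v_a-v_{a_0}\|^2\le4r(1-P_a)$. For $b$ in the support of $\nu$, let $f^b_a=(v_a-v_{a_0})\cdot v_b$. Its value at $b$ exceeds its $\nu$-mean by $r$, so $\operatorname{osc}f^b\ge r$. With $d=D(P)$,

$$\mathbb E_{b\sim\nu}\,\mathbb E_d(f^b)^2=\mathbb E_{a\sim d}\|v_a-v_{a_0}\|^2\le4r\varepsilon.$$

Some $b$ therefore has $\mathbb E_d|f^b|\le2\sqrt{r\varepsilon}$. Theorem 1 gives $r\le4L\sqrt{r\varepsilon}$.

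For the upper bound, every $f\in V$ and all actions $b,b'$ satisfy

$$f_b-f_{b'}=\mathbb E_{a\sim\nu}\big[((v_b-v_{b'})\cdot v_a)f_a\big]\le2r\,\mathbb E_\nu|f|.$$

Drawing from $\nu$ with probability $\varepsilon$, and otherwise taking the favorite, is thus $2r/\varepsilon$-revealing. Apply Theorem 1. □

The second lower bound uses a final prediction under which the most central proposals are the most expensive to override.

**Theorem 4.** *For every graph, $L_H(\varepsilon)\ge\lambda/(18\varepsilon)$.*

*Proof.* Take a market as in the previous proof. Let $u$ be a nonnegative unit eigenvector of $H$ with eigenvalue $\lambda-1$, and put $y_i=(1-z_i)/2\in\{0,1\}$. The prediction $P=1-\sum_iu_i^2y_i$ has maximum $1$, so $d=D(P)$ satisfies $\mathbb E_d\sum_iu_i^2y_i\le\varepsilon$.

For $\sigma\in\{-1,1\}^k$, define

$$f_\sigma=\sum_{ij\in E}\sigma_i\sigma_ju_iu_jy_iy_j\in V_H.$$

The average of $f_\sigma$ at $z=\sigma$ and $z=-\sigma$ exceeds its uniform mean by $\frac14\sum_{ij\in E}u_iu_j=(\lambda-1)/8$. Hence $\operatorname{osc}f_\sigma\ge(\lambda-1)/8$.

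For uniform $\sigma$ and any fixed $z$,

$$\mathbb E_\sigma f_\sigma(z)^2=\sum_{ij\in E}u_i^2u_j^2y_iy_j\le\Big(\sum_iu_i^2y_i\Big)^2.$$

So $\mathbb E_\sigma\mathbb E_d|f_\sigma|\le\varepsilon$, and Theorem 1 gives $\lambda-1\le16L\varepsilon$. Add the inequality $1\le2L\varepsilon$ from Theorem 3. □

### 4.4 Decision Markets With Small Stakes

To test an interaction, the decision maker overrides both of its proposals. Independent overrides do so with probability of order $\varepsilon^2$, which is too rare. We instead override whole stars of the graph, with sizes chosen from the Perron eigenvector so that no proposal is disturbed too often. Grothendieck's inequality shows that correlating the overrides costs only a constant factor in regret.

**Theorem 5.** *There is an absolute constant $C$ such that, for every graph and every $\varepsilon\in(0,1]$,*

$$L_H(\varepsilon)\le C\left(\frac\lambda\varepsilon+\sqrt{\frac{\delta r}\varepsilon}\right).$$

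The proof is in Appendix A. Theorems 3–5 establish (1), and $\delta\le\lambda$ gives the following.

**Corollary 1.** *For every graph and $\varepsilon\le\lambda/r$, we have $L_H(\varepsilon)=\Theta(\lambda/\varepsilon)$. For graphs of bounded degeneracy, including forests and planar graphs, $L_H(\varepsilon)=\Theta(\lambda/\varepsilon+\sqrt{k/\varepsilon})$ for all $\varepsilon\in(0,1]$.*

A path and a star have the same number of parameters. Yet at small regret the path needs a stake of order $1/\varepsilon$, and the star needs order $\sqrt k/\varepsilon$.

## 5 Extensions

We now show that the degeneracy in Theorem 5 is needed, find the cost of honesty for arbitrary beliefs, and bound the number of actions that must be risked.

### 5.1 Degeneracy Cannot Be Removed

**Theorem 6.** *Let $H$ be $\Delta$-regular, with $\Delta\ge2$ and girth $\gamma$. For $\varepsilon\le\gamma/(\Delta k)$,*

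$$L_H(\varepsilon)=\Theta\big(\lambda/\varepsilon+\sqrt{\delta r/\varepsilon}\big).$$

*Proof.* Follow the proof of Theorem 4, with $P=1-\sum_iy_i/k$ and $f_\sigma=\sum_{ij\in E}\sigma_i\sigma_jy_iy_j$. Let $Y=\{i:y_i=1\}$, and let $e(Y)$ count the edges inside $Y$. Then

$$\mathbb E_d|Y|\le\varepsilon k,\qquad \operatorname{osc}f_\sigma\ge\Delta k/8,\qquad \mathbb E_\sigma|f_\sigma(z)|\le\sqrt{e(Y)}.$$

If $|Y|<\gamma$, then $Y$ induces a forest and $e(Y)\le|Y|$. Otherwise $e(Y)\le\Delta|Y|\le\Delta|Y|^2/\gamma$. Theorem 1 gives

$$\Delta k/8\le2L\big(\sqrt{\varepsilon k}+\varepsilon k\sqrt{\Delta/\gamma}\big)\le4L\sqrt{\varepsilon k}.$$

Since $\delta r=\Theta(\Delta^2k)$, we get $L=\Omega(\sqrt{\delta r/\varepsilon})$. Theorems 4 and 5 supply the remaining bounds. □

For each $\Delta\ge2$ there are $\Delta$-regular graphs of arbitrarily large girth [9]. When $\gamma\ge\Delta^2$ and $\varepsilon=\gamma/(\Delta k)$, the least stake exceeds the left side of (1) by a factor of order $\sqrt\delta$.

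### 5.2 Markets That Are Proper For All Beliefs

A decision maker may not be sure that every expert believes in her graph. Call a market *unrestricted* if it accepts every prediction in $[0,1]^{\mathcal A}$ and is proper for every such belief, as in [4]. Its stake and regret are taken over all these predictions. Only the reward guarantee (3) is confined to $V_H$.

The construction in [4, Theorem 1] is *separable*. That is, $D$ has full support and $S_{a,o}(d,P)=s^a_o(P_a)/d_a$ for proper scoring rules $s^a$, which we allow to differ across actions. The characterization in [4] also permits nonseparable rules, and these turn out to be much cheaper.

**Theorem 7.** *Fix a graph $H$ and $\varepsilon\in(0,1]$. Consider unrestricted markets with regret at most $\varepsilon$ that pay for large improvements on $V_H$.*

*(a) Every such market has stake at least $\sqrt r/(4\varepsilon)$. Some strictly proper one has stake at most $(18\sqrt r+1)/\varepsilon$ and also pays for value on $V_H$.*

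*(b) Every such separable market has stake at least $r/(4\varepsilon)$. Some strictly proper separable one has stake at most $16r/\varepsilon$.*

The proof is in Appendix B. An unrestricted market can use only the randomization that is common to all final predictions, so it gains nothing from exploring near the favorite.

Restricting the market in (a) to $V_H$ shows that $L_H(\varepsilon)=O(\sqrt r/\varepsilon)$ for every graph. With Theorem 4, the complete graph therefore has $L_H(\varepsilon)=\Theta(k/\varepsilon)$ for all $\varepsilon$.

### 5.3 Risking Few Actions

**Corollary 2.** *The bound in Theorem 5 is attained, up to a constant factor, by a market whose lotteries each have support of size $O(r\log(r+1))$. In any market with finite stake that pays for value, each lottery has support of size at least $r+1$.*

*Proof.* By Theorem 1 and (4), a function in $V$ is determined by its values on the support. This proves the second claim.

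For the first, the $\ell_1$ sampling theorem [21,7] gives, for any lottery $d$, nonnegative weights $m_a$ on $O(r\log(r+1))$ actions such that

$$\tfrac12\mathbb E_d|f|\le\sum_am_a|f_a|\le2\,\mathbb E_d|f|\qquad(f\in V).$$

Since $1\in V$, normalizing the weights gives a lottery that preserves every $\mathbb E_d|f|$ within a factor of $4$. The regret at $P$ is $\mathbb E_d|f|$ for $f=P_{a(P)}-P$. So the regret and the revealing constant each grow by at most a factor of $4$. Apply this to the lotteries of Theorem 5 at regret $\varepsilon/4$, and use the scores (5). □

## 6 Conclusion

We characterized the least stake of a strictly proper decision market that pays for value, within a factor of two, for binary outcomes and any linear belief space. For pairwise interactions we evaluated it up to constants at small regret on every graph, and at every regret on graphs of bounded degeneracy. Even when arbitrary beliefs must be reported honestly, scoring actions jointly saves a factor of order $\sqrt r$ in rewarding graph beliefs.

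Several questions remain. For general graphs at intermediate regret, the two sides of (1) differ by up to order $\sqrt\delta$. Each side is sometimes right, and we do not know a simple graph parameter that decides between them. Our general payments come from the Hahn–Banach theorem, and we have not shown that they can be computed efficiently. It would also be useful to know what replaces the eigenvalue when three or more proposals interact.

## A Proof of Theorem 5

We use two classical inequalities.

- **Bonami's lemma** [16, Chapter 9]. A polynomial $h$ of degree at most two in independent uniform signs satisfies $\mathbb Eh^4\le81(\mathbb Eh^2)^2$. With (6), this gives
$$\mathbb E|h|\ge\tfrac19(\mathbb Eh^2)^{1/2}. \tag{7}$$
- **Grothendieck's inequality**, whose constant is below $2$ [14]. If a real matrix $B$ satisfies $|s^\top Bs'|\le M$ for all $s,s'\in[-1,1]^k$, then $|\sum_{i,j}B_{ij}\langle v_i,v_j\rangle|\le2M$ for all vectors $v_i$ in the unit ball of a Hilbert space.

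The first lemma bounds the regret of arbitrarily correlated overrides.

**Lemma 2.** *Let $P\in V_H$ take values in $[0,1]$, and let $b$ be an action. If a random action $z$ has $\Pr[z_i\ne b_i]\le\rho$ for every $i$, then $|P(b)-\mathbb EP(z)|\le16\rho$.*

*Proof.* Let $y_i$ indicate $z_i\ne b_i$. In these variables, $P$ is a multilinear polynomial

$$F(y)=P(b)+\ell\cdot y+y^\top By,$$

where $B$ is symmetric with zero diagonal. By multilinearity, $F$ maps $[0,1]^k$ into $[0,1]$.

For a set $I$ of proposals, the quadratic $q(t)=F(t\mathbf 1_I)$ satisfies

$$\sum_{i\in I}\ell_i=q'(0)=4q(\tfrac12)-3q(0)-q(1)\in[-4,4].$$

Applying this to the positive and negative coordinates of $\ell$ gives $\|\ell\|_1\le8$.

For $s,s'\in[-1,1]^k$, put $\alpha=(s+s')/4$, $\beta=(s-s')/4$ and $h=(\frac12,\dots,\frac12)$. Then

$$s^\top Bs'=2\big(F(h+\alpha)+F(h-\alpha)-F(h+\beta)-F(h-\beta)\big)\in[-4,4].$$

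The random variables $y_i$ have $L^2$ norm at most $\sqrt\rho$, so Grothendieck's inequality gives $|\mathbb E\,y^\top By|\le8\rho$. Also $|\mathbb E\,\ell\cdot y|\le8\rho$. □

Call the vertices and edges of $H$ its *terms*. A set of terms *touches* $i$ if it contains the vertex $i$ or an edge incident to $i$.

**Lemma 3.** *The $r$ terms can be partitioned into blocks $g$ so that, for every vertex $i$,*

$$\sum_{g\text{ touches }i}\left(\frac{\sqrt{|g|}}\lambda+\frac1\delta\right)\le22.$$

*Proof.* Taking a Perron eigenvector on each component gives a positive vector $u$ with $\sum_{j\sim i}u_j\le\lambda u_i$ for all $i$. Repeatedly delete a vertex of minimum degree, directing its remaining edges toward it. In this orientation every in-degree is less than $\delta$.

For an edge $i\to j$, let

$$\tau_{ij}=\min\big\{\lambda,\ \max\{\lambda/\delta,\ u_i/u_j\}\big\}.$$

Then $1\le\lambda/\delta\le\tau_{ij}\le\lambda$. The edge's *scale* is the power of two $s$ with $\tau_{ij}\le s<2\tau_{ij}$.

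For each $i$ and $s$, split the edges of scale $s$ leaving $i$ into full blocks of $s^2$ edges and at most one smaller block. Make each vertex a block of its own.

We bound the total scale of the edge blocks touching $i$, in three groups.

- Blocks containing an edge $j\to i$ contribute at most $2\sum_{j\to i}(\lambda/\delta+u_j/u_i)\le4\lambda$.
- Blocks leaving $i$ that are not full have distinct scales below $2\lambda$. They contribute at most $4\lambda$.
- A full block's scale $s$ is the sum of $1/s$ over its edges. An edge $i\to j$ of scale $s$ has $1/s\le1/\lambda+u_j/u_i$. Full blocks leaving $i$ thus contribute at most $\deg(i)/\lambda+\lambda\le2\lambda$.

The total is at most $10\lambda$. An edge block of scale $s$ has $\sqrt{|g|}/\lambda+1/\delta\le2s/\lambda$, so edge blocks contribute at most $20$ to the sum in the lemma. The vertex block contributes at most $2$. □

**Lemma 4.** *Let $\xi_g$ be independent Bernoulli variables with means $q_g>0$, one for each block. Put $M=\max_g\sqrt{|g|}/q_g$ and $W=\sum_g|g|/q_g$. For all numbers $n_g\ge0$,*

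$$\sum_g\sqrt{|g|}\,n_g\le2\sqrt{M^2+2W}\;\mathbb E\Big(\sum_g\xi_gn_g^2\Big)^{1/2}.$$

*Proof.* Let $Z=\sum_g\xi_g|g|/q_g^2$, and let $J$ indicate the event $Z\le M^2+2W$. Given $\xi_g=1$, the term for $g$ is at most $M^2$, and the other terms have total mean at most $W$. Markov's inequality gives $\mathbb E[J\xi_g]\ge q_g/2$. By Cauchy–Schwarz,

$$\frac12\sum_g\sqrt{|g|}\,n_g\le\mathbb E\Big[J\sum_g\xi_g\frac{\sqrt{|g|}}{q_g}n_g\Big]\le\mathbb E\Big[J\sqrt Z\Big(\sum_g\xi_gn_g^2\Big)^{1/2}\Big].$$

Finally, $J\sqrt Z\le\sqrt{M^2+2W}$. □

*Proof of Theorem 5.* Take the blocks of Lemma 3, and let $\theta=\varepsilon/176$. Activate each block independently with probability

$$q_g=\theta\left(\frac{\sqrt{|g|}}\lambda+\frac1\delta\right)\le22\theta<1,$$

and let $\xi_g$ indicate that $g$ is active. Let $R$ be the set of proposals touched by active blocks. Decide the proposals in $R$ by independent fair coins, and the rest according to the final favorite $b$. Call the resulting lottery $d$.

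By Lemma 3, $\Pr[z_i\ne b_i]\le11\theta$. By Lemma 2, the regret is at most $176\theta=\varepsilon$.

It remains to show that $d$ is revealing. Write $f\in V_H$ as in (2), and give the terms the weights

$$c_{ij}=|w_{ij}|,\qquad c_i=\max\Big\{0,\ |w_i|-\sum_{j\sim i}|w_{ij}|\Big\}.$$

Let $n_g$ be the Euclidean norm of the weights in block $g$. Since $\sum_i|w_i|\le\sum_ic_i+2\sum_{ij\in E}c_{ij}$,

$$\operatorname{osc}f\le2\Big(\sum_i|w_i|+\sum_{ij\in E}|w_{ij}|\Big)\le6\|c\|_1\le6\sum_g\sqrt{|g|}\,n_g. \tag{8}$$

Conditional on the active blocks, $f$ is a polynomial of degree at most two in the coins. For an edge $ij$ inside $R$, the coefficient of $z_iz_j$ is $w_{ij}$. For $i\in R$, the coefficient of $z_i$ is $w_i+\sum_{j\sim i,\,j\notin R}w_{ij}b_j$, which has absolute value at least $c_i$. Every term of an active block lies inside $R$, and the blocks are disjoint. Hence $\mathbb E[f^2\mid\xi]\ge\sum_g\xi_gn_g^2$, and (7) gives

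$$\mathbb E_d|f|\ge\frac19\,\mathbb E\Big(\sum_g\xi_gn_g^2\Big)^{1/2}. \tag{9}$$

In Lemma 4 we have $M\le\lambda/\theta$ and $W\le\delta r/\theta$. Combining that lemma with (8) and (9),

$$\operatorname{osc}f\le108\left(\frac\lambda\theta+\sqrt{\frac{2\delta r}\theta}\right)\mathbb E_d|f|.$$

Theorem 1 now gives the result. □

## B Proof of Theorem 7

*Lower bounds.* Let the market have finite stake $L$, and define $m_a=2L\inf_d d_a$, with the infimum over the range of $D$. The regret bound at the prediction $(1+z_1)/2$ shows that the actions with $z_1=-1$ have total weight $m_a$ at most $2L\varepsilon$. The prediction $(1-z_1)/2$ handles the other actions. Thus

$$\sum_am_a\le4L\varepsilon. \tag{10}$$

For $\sigma\in\{-1,1\}^k$, let

$$f_\sigma(z)=\sum_i\sigma_iz_i+\sum_{ij\in E}\sigma_i\sigma_jz_iz_j.$$

This function has uniform mean zero and equals $r$ at $z=\sigma$. It therefore takes both signs, and $\operatorname{osc}f_\sigma\ge r$. For each fixed $z$ and uniform $\sigma$, we have $\mathbb E_\sigma f_\sigma(z)^2=r$.

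For (a), properness implies that $G(Q)=U(d,Q,Q)$ does not depend on $d$, and that

$$G(Q')\ge G(Q)+x(d,Q)\cdot(Q'-Q).$$

Adding two such inequalities gives $(x(d',Q')-x(d,Q))\cdot(Q'-Q)\ge0$ for all $d,d'$ in the range of $D$.

Let $P,Q\in[1/4,3/4]^{\mathcal A}$ and fix an action $a$. Obtain $Q'$ from $Q$ by raising coordinate $a$ by $1/4$, and $P'$ from $P$ by lowering it by $1/4$. Both are allowed predictions because the market is unrestricted. Then

$$x_a(d,Q)-x_a(d,P)\le x_a(d',Q')-x_a(d',P')\le2Ld'_a.$$

Taking the infimum over $d'$, and exchanging $P$ and $Q$, gives $|x_a(d,Q)-x_a(d,P)|\le m_a$. Lemma 1(b) now yields $r\le\sum_am_a|f_\sigma(a)|$. Averaging over $\sigma$ gives $\sum_am_a\ge\sqrt r$, and (10) completes the bound.

For (b), let $h_a(p)=s^a_1(p)-s^a_0(p)$, so that $x_a(d,P)=h_a(P_a)$. Properness makes $h_a$ nondecreasing, and the stake bound gives $h_a(1)-h_a(0)\le m_a$. For $0\le t\le1/4$,

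$$\int_{1/4}^{3/4}\big(h_a(p+t)-h_a(p-t)\big)\,dp=\int_{3/4-t}^{3/4+t}h_a-\int_{1/4-t}^{1/4+t}h_a\le2tm_a.$$

Apply Lemma 1(a) to $f=f_\sigma/\operatorname{osc}f_\sigma$ and integrate over $p\in[1/4,3/4]$, using $t=|f_a|/4$ for action $a$. This gives $\sum_am_af_a^2\ge1$, and so $\sum_am_af_\sigma(a)^2\ge r^2$. Averaging over $\sigma$ gives $\sum_am_a\ge r$, and (10) again completes the bound.

*Constructions.* Let $\mu$ be the uniform lottery. Both markets draw from $\mu$ with probability $\varepsilon$ and otherwise take the favorite. Their regret is at most $\varepsilon$, and $\mu_a/d_a\le1/\varepsilon$. By Cauchy–Schwarz and (7), every $f\in V_H$ satisfies

$$\operatorname{osc}f\le2\sqrt r\,(\mathbb E_\mu f^2)^{1/2}\le18\sqrt r\,\mathbb E_\mu|f|. \tag{11}$$

For (a), the proof of Theorem 1 supplies functions $\phi^b$ with $|\phi^b|\le18\sqrt r$ and $\mathbb E_\mu[\phi^bf]=f_b-f_{a_0}$ for all $f\in V_H$. In particular $\mathbb E_\mu\phi^b=0$. For an arbitrary prediction $P$, let $b(P)$ maximize $\mathbb E_\mu[\phi^bP]$. When $P\in V_H$ the favorite is a maximizer, and we choose $b(P)=a(P)$. Set

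$$S_{a,o}(d,P)=\frac{\mu_a}{d_a}\Big(\phi^{b(P)}_a(o-\tfrac12)-(o-P_a)^2\Big).$$

For every belief $Q\in[0,1]^{\mathcal A}$,

$$U(d,P,Q)=\mathbb E_\mu[\phi^{b(P)}Q]-\mathbb E_\mu(Q-P)^2-\mathbb E_\mu[Q(1-Q)].$$

This is independent of $d$ and uniquely maximized at $P=Q$. It satisfies (3) on $V_H$, and the stake is at most $(18\sqrt r+1)/\varepsilon$.

For (b), take $s^a_o(p)=-16r\mu_a(o-p)^2$. This market is strictly proper, with stake at most $16r/\varepsilon$. For predictions $P,Q\in V_H$, the improvement $v=Q_{a(Q)}-Q_{a(P)}$ is at most $\operatorname{osc}(Q-P)$. By (11), the expected profit from correcting $P$ to $Q$ is

$$16r\,\mathbb E_\mu(Q-P)^2\ge4v^2,$$

which is at least $v$ whenever $v\ge1/4$. □
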